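# Reciprocity of Terminals and Weights in the Multifacility Weber Problem for Convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar Weber networks whose weights are the sides and diagonals of a triangulated polygon, and ask what happens when this polygon and the polygon of terminals exchange their roles. Suppose that both are strictly convex $n$-gons and that the triangulation is optimized together with the facilities. We prove that the exchange preserves the minimal cost, even when facilities collide with terminals. Under the same assumptions the optimal network is unique, its cost is a sum of at most $n-1$ square roots, and its topology and facilities can be found exactly in $O(n^7)$ rational operations on the coordinates of the two polygons. The equality of costs can fail if one polygon is not convex.

## 1. Introduction

In the *multifacility Weber problem* one is given terminals $P_1,\dots,P_n$ in the plane, a graph joining them to several movable facilities, and a positive weight on every edge. The facilities are to be placed so that the *cost*, i.e. the weighted sum of the edge lengths, is minimal.

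For three terminals, the classical solution draws the weights as the sides of a *weight triangle*. Uteshev and Semenova [1] solved by radicals the nondegenerate problem with four terminals and two facilities. Its five weights are the sides and a diagonal of a *weight quadrilateral*. Their theorem rests on two assumptions that look alike: the terminals form a convex quadrilateral, and so do the weights. This suggests the question treated here: *can the terminals and the weights be exchanged?*

**Assumption 1.** Except in Section 6, $P=P_1\dots P_n$ and $A=A_1\dots A_n$ are strictly convex polygons, both numbered counterclockwise. Subscripts run over all integers with period $n$.

We call $A$ the **weight polygon**. Given a triangulation $T$ of $A$ by diagonals, assign a facility $W_\tau$ to every triangle $\tau$. Let $\tau(j)$ be the triangle containing the side $A_jA_{j+1}$, and set
$$
F_T=\sum_{j=1}^n |A_jA_{j+1}|\cdot|P_jW_{\tau(j)}|+\sum_{A_kA_l=\tau\cap\tau'}|A_kA_l|\cdot|W_\tau W_{\tau'}| ,
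$$
where the second sum runs over the diagonals of $T$. For $n=4$ this is the objective function of [1]. The **direct problem** is that of finding
$$
\mathfrak C=\min_T\ \min_{\{W_\tau\}\subset\mathbb R^2}F_T . \tag{1.1}
$$
Facilities may coincide with each other or with terminals.

In the **reciprocal problem** the points $A_j$ are the terminals, $P$ is the weight polygon, and the side $P_{j-1}P_j$ is attached to $A_j$. We denote its minimal cost by $\mathfrak C^*$. Under Assumption 1 we prove the following.

**(a)** $\mathfrak C=\mathfrak C^*$ (Theorem 5.1).

**(b)** The optimal network is unique up to edges of zero length, and explicit formulae give its cost and its facilities. The minimum (1.1), taken over exponentially many topologies, equals the value of a single convex program (Theorem 4.3).

**(c)** The optimal network can be found exactly in $O(n^7)$ rational operations and comparisons (Theorem 4.4).

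For $n=3$ and a facility inside the triangle, (a) was remarked by Uteshev [2, Section 3]. The symmetric expression behind it is the one in Bottema's two-triangle inequality [3]. We know of no version of (a) for $n\ge4$. The cost of a collision-free network of prescribed topology is written in [4] as the modulus of a complex linear form, which is a variant of Maxwell's formula [5].

The closest general result is due to Milton [6]; see also [7]. He characterized by torque inequalities the forces at the vertices of a convex polygon that a web under tension can support, and he built such a web without loops. Our Theorem 3.1 adapts that construction, with the convexity moved from the terminals to the weights. Our main task is the case where the torque inequalities fail. We then divide both polygons into matching cells and fold the polygon of terminals at the joints of these cells. The folding is a finite counterpart of the infinitesimal "clam-shell" motions of [7].

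Lower bounds of the kind we use are known from paired calibrations [8] and from the transport of vector measures [9]. Related convex relaxations of network problems are studied in [10]. The new point in (b) is that, for two convex polygons, a tree always attains the bound. For the ordinary Steiner problem with terminals in convex position, Provan [11] gave an approximation scheme. The exact result (c) depends on the weights being the chords of $A$, and does not cover that problem.

Section 2 recalls the case $n=3$. Section 3 contains the geometric constructions, and Section 4 the solution of (1.1). Reciprocity is deduced in Section 5, and the role of convexity is examined in Section 6.

## 2. Unifacility Case

Let $n=3$ and $m_j=|A_jA_{j+1}|$. Let $r_j$ be the side of $P$ opposite to $P_j$, and let $\alpha_j,\beta_j$ be the angles of $P$ and $A$ opposite to $r_j$ and $m_j$. Passing to the reciprocal problem exchanges $r_j$ with $m_j$ and $\alpha_j$ with $\beta_j$.

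If $\alpha_j+\beta_j<\pi$ for all $j$, then by [1, 2]
$$
\mathfrak C^2=\frac12\sum_j m_j^2\sum_j r_j^2-\sum_j m_j^2r_j^2+8\operatorname{area}(P)\operatorname{area}(A).
$$
If $\alpha_1+\beta_1\ge\pi$, the facility is at $P_1$ and $\mathfrak C=m_2r_3+m_3r_2$. Both formulae are symmetric, and so are the inequalities that select between them. We look for a description with the same symmetry for arbitrary $n$.

## 3. Multifacility Case: Geometry

### 3.1. Flows, cells and cuts

Identify the plane with $\mathbb C$, denote the imaginary unit by $\mathbf i$, and set
$$
\langle v,w\rangle=\operatorname{Re}(\bar vw),\qquad [v,w]=\operatorname{Im}(\bar vw),\qquad u_j=A_{j+1}-A_j .
$$

A **flow network** is a finite graph with vertices placed in the plane, among them the terminals, and with a complex number $f_e$ on each oriented edge $e=VV'$. The net inflow must be $u_j$ at $P_j$ and zero at the other vertices. The cost is $\sum|f_e|\,|VV'|$. Summation by parts gives, for any complex function $g$ on the vertices,
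$$
\sum_j\overline{g(P_j)}\,u_j=\sum_{e=VV'}\overline{\big(g(V')-g(V)\big)}\,f_e . \tag{3.1}
$$
The network of a triangulation is a flow network. The edge that corresponds to the chord $A_kA_l$ ($k<l<k+n$), oriented towards $P_k,\dots,P_{l-1}$, carries $f_e=A_l-A_k$.

We record the configuration as the cyclic word
$$
\omega=A_1P_1A_2P_2\dots A_nP_n ,
$$
written at the vertices of an auxiliary convex $2n$-gon. A **cell** is a cyclic subword of at least four letters in which $A$'s and $P$'s alternate. Each cell is a configuration in its own right. If it has only two terminals, its polygons are segments and its network is a single edge.

For a terminal $P_j$ of a cell $c$, let $A_{j^-}$ and $A_{j^+}$ be its neighbours in $c$, with $j^-\le j<j^+$. Set
$$
z(c)=\sum_{P_j\in c}\overline{P_j}\,(A_{j^+}-A_{j^-}). \tag{3.2}
$$

A **cut** of $c$ is a diagonal joining two letters $A_k$ and $P_j$ that are not neighbours in $c$. It divides $c$ into two cells: $c^-$, running from $A_k$ forward to $P_j$, and $c^+$, running from $P_j$ forward to $A_k$. By (3.2), $z(c)=z(c^-)+z(c^+)$.

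We call $c$ **full** if $z(c)\ne0$ and
$$
[z(c^-),z(c^+)]\le0\quad\text{for every cut of }c . \tag{3.3}
$$
Inequality (3.3) is equivalent to $[z(c),z(c^-)]\ge0$. A cell with two terminals is always full.

A **dissection** is a possibly empty set of cuts of $\omega$ that do not cross; they may share endpoints. (See [12] for the combinatorics of such sets.) It divides $\omega$ into at most $n-1$ cells, and their adjacency along the cuts forms a tree. A dissection is **regular** if all its cells are full and
$$
[z(c^-),z(c^+)]\ge0\quad\text{for the two cells }c^-,c^+\text{ adjacent to each of its cuts.} \tag{3.4}
$$
For $n=3$, conditions (3.3) and (3.4) read $\alpha_j+\beta_j\le\pi$ and $\alpha_j+\beta_j\ge\pi$, respectively.

### 3.2. The network of a full cell

**Theorem 3.1.** *Let $\omega$ be full and $z=z(\omega)$. Then some triangulation of $A$ has a network of cost $|z|$. The facility $W$ of its triangle $A_kA_lA_m$ ($k<l<m<k+n$) is the solution of the linear system*
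$$
[zW,A_l-A_k]=\sum_{j=k}^{l-1}[zP_j,u_j],\qquad [zW,A_m-A_l]=\sum_{j=l}^{m-1}[zP_j,u_j]. \tag{3.5}
$$
*The convexity of $P$ is not needed here.*

**Proof.** For $n=2$ one has $|z|=|P_1P_2|\,|A_1A_2|$. Let $n\ge3$ and $\varepsilon=z/|z|$.

Since $\sum_j[\varepsilon P_j,u_j]=[\varepsilon,z]=0$, there is a periodic sequence $h_k$ with $h_{j+1}=h_j-[\varepsilon P_j,u_j]$. Set
$$
L_k(X)=[\varepsilon X,A_k]+h_k .
$$
Then $L_{j+1}(P_j)=L_j(P_j)$. For the cut $A_kP_j$ one has $L_k(P_j)-L_j(P_j)=[\varepsilon,z(\omega^-)]\ge0$. Hence
$$
L_j(P_j)=L_{j+1}(P_j)=\min_kL_k(P_j). \tag{3.6}
$$

Take the lower convex hull of the points $(A_k,h_k)\in\mathbb R^3$ and triangulate its faces. This gives a triangulation of $A$. Over a triangle $A_kA_lA_m$, the hull is the graph of a function $Y\mapsto\mathrm{const}-[\varepsilon W,Y]$ with a unique $W$. We take this $W$ as the facility. At this point $L_k=L_l=L_m=\min_sL_s$, which gives (3.5).

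Let $e=WV'$ be the edge corresponding to the side $A_kA_l$ of this triangle. Whether $V'$ is a facility or a terminal, $L_k=L_l=\min_sL_s$ at $V'$ too. Therefore $V'-W=t_e\bar\varepsilon f_e$ with a real $t_e$, and
$$
0\le (L_m-L_k)(V')=t_e\,[A_l-A_k,\,A_m-A_k]. \tag{3.7}
$$
The bracket is positive, so $t_e\ge0$. Thus the cost is $\sum t_e|f_e|^2$. On the other hand, (3.1) with $g(X)=X$ gives $z=\varepsilon\sum t_e|f_e|^2$. $\Box$

**Corollary 3.1.** *A dissection into full cells yields a triangulation of $A$ and a network of cost $\sum_c|z(c)|$. For each cut $A_kP_j$ this network has a facility at $P_j$.*

**Proof.** Use induction on the number of cuts. For a cut $A_kP_j$, the polygon $A$ consists of the weight polygons of the two parts and the triangle $A_kA_jA_{j+1}$. Take the networks of the two parts and place the facility of this triangle at $P_j$. Attach to it the two edges that ended at $P_j$. $\Box$

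### 3.3. The angle of a full cell

We need arguments of complex numbers as real numbers rather than modulo $2\pi$. A chord of a convex polygon rotates counterclockwise when either of its ends advances. Hence one can choose real arguments $p(i,j)$ of $P_j-P_i$, for $i<j<i+n$, such that
$$
p(j,i+n)=p(i,j)+\pi,\qquad p(i,j)<p(i',j')\ \text{ if } i\le i',\ j\le j',\ (i,j)\neq(i',j'). \tag{3.8}
$$
Choose arguments $a(i,j)$ of $A_j-A_i$ in the same way. Every cell inherits these two functions. Set
$$
\varphi(i,j)=a(i,j)-p(i,j)+\pi ,\qquad\text{so that}\qquad\varphi(j,i+n)=\varphi(i,j).
$$

**Theorem 3.2.** *For a full cell $c$ there is a unique real argument $\theta(c)$ of $z(c)$, called the **angle** of $c$, such that*
$$
a(i^+,j^+)\le p(i,j)+\theta(c)\le a(i^-,j^-)+\pi \tag{3.9}
$$
*for all terminals $P_i,P_j$ of $c$ with $i<j<i+n$. For these terminals one has*
$$
\varphi(i,j)<\theta(c)+\pi . \tag{3.10}
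$$
*If two full cells $c^-,c^+$ are adjacent along a cut, then*
$$
|\theta(c^+)-\theta(c^-)|<\pi . \tag{3.11}
$$
*In particular, (3.4) is equivalent to $\theta(c^-)\le\theta(c^+)$.*

**Proof.** **(I)** To prove (3.9), renumber the letters so that $c=\omega$. For $n=2$, the value $\theta=\varphi(1,2)$ turns both inequalities into equalities.

Let $n\ge3$ and $\lambda(k,l)=a(k,l)-p(k-1,l-1)$. Then (3.9) says that $\lambda(k,l)\le\theta\le\varphi(k,l)$ for all $k<l<k+n$. By (3.8),
$$
p(k-1,l-1)<p(k,l)<p(l-1,k-1+n)=p(k-1,l-1)+\pi ,
$$
so $0<\varphi(k,l)-\lambda(k,l)<\pi$.

By (3.6), the function $L_l-L_k$ is nonnegative at $P_{k-1},P_k$ and nonpositive at $P_{l-1},P_l$. Thus
$$
[\varepsilon(P_l-P_k),A_l-A_k]\le0,\qquad[\varepsilon(P_{l-1}-P_{k-1}),A_l-A_k]\le0 .
$$
For any argument $\theta$ of $z$, this means $\sin(\varphi(k,l)-\theta)\ge0$ and $\sin(\theta-\lambda(k,l))\ge0$. Hence exactly one argument $\theta_{kl}$ of $z$ lies between $\lambda(k,l)$ and $\varphi(k,l)$.

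For $l+1<k+n$, (3.8) gives
$$
\varphi(k,l+1)-\lambda(k,l)<a(k,l+1)-a(k,l)+\pi<2\pi,\qquad\varphi(k,l)-\lambda(k,l+1)<\pi .
$$
So $\theta_{k,l+1}=\theta_{kl}$. The pairs $(k,l)$ and $(l,k+n)$ have the same bounds, so $\theta_{l,k+n}=\theta_{kl}$. Consequently all the $\theta_{kl}$ coincide, and (3.9) is proved.

**(II)** Return to the original numbering. Inequality (3.10) follows from (3.9) and $a(i,j)<a(i^+,j^+)$.

**(III)** Let the cut be $A_kP_j$ with $k<j<k+n$. Let $P_i$ follow $A_k$ in $c^-$, and let $P_l$ precede $A_{k+n}$ in $c^+$. Then (3.8) and (3.9) give
$$
a(i+1,k+n)\le p(i,j)+\theta(c^-)\le a(j,k+n)<p(j,l)+\theta(c^+)\le a(l,k+n).
$$
The outer terms differ by less than $\pi$, and $0<p(j,l)-p(i,j)<\pi$. This proves (3.11). $\Box$

### 3.4. Folding the polygon of terminals

We now turn every cell through its own angle, keeping the cells hinged at their common terminals.

**Theorem 3.3.** *For a regular dissection there are points $G_1,\dots,G_n$ such that*
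$$
\sum_j\langle G_j,u_j\rangle=\sum_c|z(c)|\qquad\text{and}\qquad|G_iG_j|\le|P_iP_j|\ \text{ for all }i,j .
$$

**Proof.** **(I)** For each cell set $g_c(X)=e^{\mathbf i\theta(c)}X+b_c$. Moving along the tree of cells, choose the constants $b_c$ so that $g_{c^-}(P_j)=g_{c^+}(P_j)$ for every cut $A_kP_j$. The cells containing $P_j$ are linked by the cuts ending at $P_j$, so $G_j=g_c(P_j)$ is well defined.

The vectors $A_{j^+}-A_{j^-}$ of these cells add up to $u_j$. Hence
$$
\sum_j\langle G_j,u_j\rangle=\sum_c\langle e^{\mathbf i\theta(c)},z(c)\rangle=\sum_c|z(c)| .
$$

**(II)** Fix distinct terminals $P_i,P_j$. In the tree of cells, take a shortest path from a cell containing $P_i$ to a cell containing $P_j$. List the terminal ends of the cuts that it crosses. Cuts with a common terminal are crossed consecutively, and we list this terminal once.

Together with $P_i$ and $P_j$, the list gives a chain of distinct terminals
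$$
P_i=X_0,\ X_1,\ \dots,\ X_q=P_j .
$$
Every link of the chain lies in one cell. Every crossed cut at $X_\nu$ separates, in the cyclic word, the earlier vertices of the chain from the later ones.

Since $P$ is convex, the chain does not cross itself. A link that crosses the segment $P_iP_j$ separates the earlier part of the chain from the later part. Thus the crossing points follow each other along $P_iP_j$ in the same order as along the chain.

Break the chain at these points, and move each link by the map $g_c$ of its cell. By the triangle inequality, it suffices to prove that the distance between the ends of each piece does not increase.

**(III)** The inner vertices of a piece lie on one side of the line $P_iP_j$. Reversing the chain if necessary, assume that they lie on the counterclockwise arc from $P_i$ to $P_j$. Then every cut at these vertices is crossed from its minus side to its plus side.

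Let the piece meet $r$ links. The case $r=1$ is trivial, so let $r\ge2$. By the separation property these links are $P_{i_{s-1}}P_{i_s}$ with $i_0<i_1<\dots<i_r<i_0+n$. Denote their cells by $c_1,\dots,c_r$, and set
$$
p_s=p(i_{s-1},i_s),\qquad\gamma_s=p_s+\theta(c_s).
$$
The numbers $p_s$ increase by (3.8). The angles $\theta(c_s)$ do not decrease, by regularity.

The path leaves $c_1$ through a cut at $P_{i_1}$ that has $P_{i_r}$ on its plus side. Hence $i_1^+>i_r$ in $c_1$. It enters $c_r$ through a cut at $P_{i_{r-1}}$ that has $P_{i_0}$ on its minus side. Hence $i_{r-1}^-\le i_0$ in $c_r$. Now (3.9) gives
$$
\gamma_1>a(i_0,i_r),\qquad\gamma_r\le a(i_0,i_r)+\pi .
$$
Therefore $0<p_t-p_s\le\gamma_t-\gamma_s<\pi$ for $s<t$.

Let $\ell_s$ be the lengths of the segments of the piece. As in Cauchy's arm lemma,
$$
\Big|\sum_s\ell_se^{\mathbf i\gamma_s}\Big|^2=\sum_{s,t}\ell_s\ell_t\cos(\gamma_t-\gamma_s)\le\sum_{s,t}\ell_s\ell_t\cos(p_t-p_s)=\Big|\sum_s\ell_se^{\mathbf ip_s}\Big|^2 .\qquad\Box
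$$

## 4. Multifacility Case: Analytics

### 4.1. Existence of a regular dissection

Let $I=(i_1<\dots<i_r)$ with $i_r<i_1+n$ and $r\ge2$. The cell $c_I=A_{i_1}P_{i_1}\dots A_{i_r}P_{i_r}$ is called **principal**. We write $z(I)=z(c_I)$, and set $z(I)=0$ for $r=1$.

A principal cell with two terminals $P_i,P_j$ is full and has the angle $\varphi(i,j)$. So we may define $\mu=\mu(\omega)$ as the least angle of a full principal cell.

We call $I$ a **witness** for a real number $\theta$ if
$$
[e^{\mathbf i\theta},z(I)]<0\qquad\text{and}\qquad\varphi(i_s,i_{s+1})\le\theta+\pi\ \text{ for }1\le s<r .
$$
A witness is **closed** if also $\varphi(i_r,i_1+n)\le\theta+\pi$.

**Theorem 4.1.** *No $\theta\le\mu$ has a witness, and every $\theta\in(\mu,\mu+\pi)$ has a closed witness. If $I$ is a closed witness for a sequence of values decreasing to $\mu$, then $c_I$ is full and has the angle $\mu$.*

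**Proof.** **(I)** By (3.10), a full principal cell with the angle $\mu$ gives a closed witness for each $\theta\in(\mu,\mu+\pi)$. Let $N$ be the set of numbers that have a witness. It is bounded below by $\min\varphi-\pi$. Its infimum $\theta_0$ satisfies $\theta_0\le\mu$.

**(II)** Let $\theta\in N$, and take a witness $I$ with the least $r$. Then $(i_1,\dots,i_{r-1})$ is not a witness, so the number
$$
w=z(I)-z(i_1,\dots,i_{r-1})=\overline{(P_{i_{r-1}}-P_{i_r})}\,(A_{i_r}-A_{i_1})
$$
satisfies $[e^{\mathbf i\theta},w]<0$. One of its arguments is
$$
t=a(i_1,i_r)-p(i_{r-1},i_r)+\pi\le\varphi(i_{r-1},i_r)\le\theta+\pi .
$$
Since $\sin(t-\theta)<0$, it follows that $t<\theta$. By (3.8),
$$
\varphi(i_r,i_1+n)=\varphi(i_1,i_r)=t+p(i_{r-1},i_r)-p(i_1,i_r)<\theta+\pi .
$$
Thus $I$ is closed, and its closing inequality is strict. Every cyclic shift of $I$ is then a shortest witness too, so all $r$ inequalities are strict. Hence $N$ is open, and $\theta_0\notin N$.

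**(III)** Up to shifts by $n$ there are finitely many sequences $I$. So some $I$ is a closed witness for a sequence of values decreasing to $\theta_0$. Take any such $I$. All its cyclic steps satisfy $\varphi\le\theta_0+\pi$.

Since $\theta_0\notin N$, we get $[e^{\mathbf i\theta_0},z(J)]\ge0$ for every cyclic interval $J$ of $I$, including $J=I$. But $[e^{\mathbf i\theta},z(I)]<0$ for values $\theta$ decreasing to $\theta_0$. Hence $z(I)$ is a positive multiple of $e^{\mathbf i\theta_0}$.

The minus parts of the cuts of $c_I$ are cells $c_J$ for such intervals $J$, so $c_I$ is full. Its angle is congruent to $\theta_0$ modulo $2\pi$. By (3.9) it does not exceed $\varphi(i_1,i_2)\le\theta_0+\pi$. Therefore $\mu\le\theta(c_I)\le\theta_0\le\mu$, and all the claims follow. $\Box$

Let $k<l$ be cyclically consecutive elements of $I$ with $l>k+1$. The cut $P_kA_l$ has $c_I$ on its minus side. On its plus side lies the cell
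$$
\Pi=P_kA_{k+1}P_{k+1}\dots P_{l-1}A_l ,
$$
which we call a **pocket** of $c_I$.

**Theorem 4.2.** *The following rule produces a regular dissection: choose a full principal cell of least angle, and apply the same rule to each of its pockets. All the resulting cells have angles at least $\mu(\omega)$.*

**Proof.** Let $c_I$ be the chosen cell. It suffices to prove that $\mu(\Pi)\ge\mu$ for each pocket $\Pi$. Indeed, by induction the cells inside $\Pi$ then form a regular dissection with angles at least $\mu=\theta(c_I)$. By Theorem 3.2, condition (3.4) holds at the cut $P_kA_l$ as well.

Suppose that $\Pi$ has a full principal cell $c$ with $\theta(c)<\mu$. If $c$ does not contain $P_k$, it is also principal in $\omega$, contrary to the definition of $\mu$.

Otherwise $c$ also contains $A_l$, which precedes $P_k$ in the cyclic word $\Pi$. Thus
$$
c=P_kA_{j_1}P_{j_1}\dots A_{j_s}P_{j_s}A_l ,\qquad k<j_1<\dots<j_s<l .
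$$
The cells $c_I$ and $c$ are the two parts of the principal cell $c_K$ with $K=I\cup\{j_1,\dots,j_s\}$. By (3.11), $\mu-\pi<\theta(c)<\mu$. Hence
$$
[e^{\mathbf i\mu},z(K)]=[e^{\mathbf i\mu},z(c)]<0 .
$$
List $K$ cyclically from $l$ to $j_s+n$. Each step of this list joins two terminals of $c_I$ or two terminals of $c$. By (3.10), each step satisfies $\varphi<\mu+\pi$. So $K$ is a witness for $\mu$, which contradicts Theorem 4.1. $\Box$

### 4.2. The optimal network

**Theorem 4.3.** *Let Assumption 1 hold. For any regular dissection,*
$$
\mathfrak C=\sum_c|z(c)|=\max\Big\{\sum_j\langle G_j,u_j\rangle\ :\ G_j\in\mathbb C,\ |G_iG_j|\le|P_iP_j|\ \text{ for all }i,j\Big\}. \tag{4.1}
$$
*The network of Corollary 3.1 solves (1.1), and it is the only solution up to inner edges of zero length. No flow network, of whatever topology, has a smaller cost.*

**Proof.** **(I)** Let the points $G_j$ satisfy the constraints in (4.1). Kirszbraun's theorem [13] states that a $1$-Lipschitz map from a subset of the plane into the plane extends to a $1$-Lipschitz map of the whole plane. Let $g$ be such an extension of $P_j\mapsto G_j$. For every flow network, (3.1) gives
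$$
\sum_j\langle G_j,u_j\rangle=\sum_{e=VV'}\langle g(V')-g(V),f_e\rangle\le\sum_{e=VV'}|f_e|\,|VV'| . \tag{4.2}
$$
By Theorem 3.3 the left side can equal $\sum_c|z(c)|$. By Corollary 3.1 so can the right side, for the network of a triangulation. This proves everything except uniqueness.

**(II)** Fix the points $G_j$ of Theorem 3.3 and the map $g$. Take any solution of (1.1), with triangulation $T$. Equality in (4.2) means that $g$ maps each edge $e$ to a vector $t_ef_e$ of the same length, with $t_e\ge0$.

By (3.1), $\sum_j[G_j,u_j]=0$. So we may define $h_k$ and $L_k$ as in Theorem 3.1, with $G_j$ in place of $P_j$ and $\varepsilon=1$. These data do not depend on the solution.

The difference $L_l-L_k$ takes the same value at the images of the two ends of the edge corresponding to $A_kA_l$. Proceeding from the terminals inwards, we find that $L_k=L_l=L_m$ at $g(W)$, for the facility $W$ of each triangle $A_kA_lA_m$. So on this triangle the linear interpolant of the heights $h_k$ is $Y\mapsto\mathrm{const}-[g(W),Y]$.

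By the identity in (3.7), the inequalities $t_e\ge0$ say that the interpolant is convex across each diagonal of $T$. It is therefore convex on $A$, and its graph is the lower convex hull of the points $(A_k,h_k)$. This hull determines the diagonals with $t_e>0$ and all the points $g(W)$.

Thus, after the inner edges of zero length are contracted, all solutions have the same weighted tree and the same edge lengths. If two solutions differed in the vector of some edge, their half-sum would be strictly cheaper. Hence they coincide. $\Box$

**Theorem 4.4.** *Let Assumption 1 hold. Given the coordinates of $P$ and $A$, one can find a regular dissection, an optimal triangulation and the optimal facilities in $O(n^7)$ rational operations and comparisons. In particular, rational data give rational facilities.*

**Proof.** Store a real angle as a nonzero complex number together with an integer number of turns. Angles can then be compared by rational operations. In the definition of a witness, $e^{\mathbf i\theta}$ may be replaced by any positive multiple.

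**(I)** For a given $\theta$, draw an arc $i\to j$ whenever $i<j<i+n$ and $\varphi(i,j)\le\theta+\pi$. Give it the length $[e^{\mathbf i\theta},\overline{P_i}(A_j-A_i)]$. Closed witnesses are exactly the paths of negative length from some $i$ to $i+n$. The graph is acyclic, so a shortest path computation for the $n$ starting points finds a closed witness, or shows that there is none, in $O(n^3)$ operations.

Let $\varphi_0=\min\varphi(i,j)$. By the definition of $\mu$ and (3.10), $\varphi_0-\pi<\mu\le\varphi_0$. For $\theta\in(\varphi_0-\pi,\varphi_0]$, the computation above decides whether $\theta>\mu$, by Theorem 4.1. For other $\theta$ the answer is already known.

**(II)** We apply Megiddo's parametric search [14]: we run the same computation as it runs for all $\theta$ slightly greater than the unknown $\mu$. Each comparison asks either whether $\varphi(i,j)-\pi\le\mu$, or for the sign of $[e^{\mathbf i\theta},w]$ with a known $w$.

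For $w\ne0$ this sign changes only at the arguments of $\pm w$, and at most two of them lie in $[\varphi_0-\pi,\varphi_0]$. So at most two calls of (I) settle each comparison. After $O(n^6)$ operations we have a closed witness for all $\theta$ slightly greater than $\mu$. By Theorem 4.1 it gives a full principal cell of least angle.

**(III)** The rule of Theorem 4.2 requires at most $n-1$ such searches. For each cell, the lower hull of Theorem 3.1 can be computed from the heights $|z|h_k$, which are polynomials in the data if $h_1=0$. Testing all triples of vertices costs $O(n^4)$ operations. The facilities are then found from (3.5) and Corollary 3.1. $\Box$

**Remark.** In a prescribed topology, a collision of two facilities leads to the four-terminal Fermat–Torricelli problem and its equation of degree $10$ [1]. Theorem 4.4 shows that no such equation has to be solved once the best triangulation of a convex weight polygon is used.

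## 5. Solution Analysis

**Theorem 5.1.** *Let Assumption 1 hold. The direct and reciprocal problems have the same regular dissections, and every cell contributes the same amount to both costs. In particular,*
$$
\mathfrak C=\mathfrak C^* .
$$

**Proof.** The reciprocal problem has the same cyclic word, with the roles of the letters exchanged. Summation by parts in (3.2) shows that it assigns to a cell $c$ the number $-\overline{z(c)}$. The minus and plus sides of each cut are interchanged. Since
$$
\big[-\overline{z(c^+)},-\overline{z(c^-)}\,\big]=[z(c^-),z(c^+)],
$$
conditions (3.3) and (3.4) are the same for both problems. A regular dissection exists by Theorem 4.2, and (4.1) completes the proof. $\Box$

The three inequalities of Section 2 extend as follows.

**Corollary 5.1.** *For $n\ge3$, no facility of the optimal network lies at a terminal if and only if $[z(\omega^-),z(\omega^+)]<0$ for all $n(n-2)$ cuts of $\omega$. This happens for the direct and reciprocal problems simultaneously, and then $\mathfrak C=|z(\omega)|$.*

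**Proof.** If the strict inequalities hold, then $\omega$ is full. Exactly two of the functions $L_k$ are minimal at a terminal, while at least three are minimal at a facility.

Conversely, suppose that no facility lies at a terminal. By uniqueness and Corollary 3.1, a regular dissection has no cuts, so $\omega$ is full. Equality for a cut $A_kP_j$ would make $L_j,L_{j+1},L_k$ all minimal at $P_j$. Then $P_j$ would be the facility of a face of the lower hull. $\Box$

**Example 5.1.** Take the terminals
$$
P_1=(1,5),\quad P_2=(2,1),\quad P_3=(7,2),\quad P_4=(6,7)
$$
of [1, Example 3.1]. The convex weight quadrilateral has the sides $3,2,3,4$ and the diagonal $|A_1A_3|=4$. Find the cost of the reciprocal network.

**Solution.** The network found in [1] has no edge of zero length. At each facility its edges follow in the same cyclic order as the sides of the corresponding weight triangle. Equilibrium then forces all the edges to have the form $t_e\bar\varepsilon f_e$, with $t_e>0$ and a common unit number $\varepsilon$. So (4.2) is an equality for $g(X)=\varepsilon X$, and this network solves (1.1).

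The reciprocal problem has the weights $\sqrt{29},\sqrt{17},\sqrt{26},\sqrt{26}$ at $A_1,\dots,A_4$. Its inner edge has the weight $\sqrt{45}$ or $\sqrt{52}$, according to the topology. By Theorem 5.1 its minimal cost is the value computed in [1], namely $\mathfrak C^*\approx41.280608$. $\Box$

**Example 5.2.** For the same terminals, solve both problems when
$$
A_1=(0,0),\quad A_2=(8,0),\quad A_3=(8,1),\quad A_4=(2,1).
$$

**Solution.** The cut $A_4P_1$ gives $c^-=A_4P_4A_1P_1$ and $c^+=P_1A_2P_2A_3P_3A_4$, with
$$
z(c^-)=-12-\mathbf i,\qquad z(c^+)=-40-17\mathbf i,\qquad[z(c^-),z(c^+)]=164 .
$$
The three brackets (3.3) for $c^+$ equal $-750$, $-183$ and $-108$. So the dissection is regular, and
$$
\mathfrak C=\mathfrak C^*=\sqrt{145}+\sqrt{1889}\approx55.5042 .
$$
The direct network uses the diagonal $A_2A_4$, with facilities at $P_1$ and $\frac1{1889}(5903,\,6889)$. The reciprocal network uses the diagonal $P_1P_3$, with facilities at $A_4$ and $\frac1{13223}(99196,\,8723)$. $\Box$

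In its dual form, the reciprocity passes from polygons to curves.

**Corollary 5.2.** *Let $x(t)$ and $y(t)$, $t\in\mathbb R/\mathbb Z$, be continuous one-to-one counterclockwise parametrizations of two strictly convex closed curves. Then*
$$
\sup_g\oint\langle g(x),dy\rangle=\sup_g\oint\langle g(y),dx\rangle ,
$$
*where $g$ runs over the $1$-Lipschitz maps of the plane into itself.*

**Proof.** Take $P_j=x(j/n)$ and $A_j=y\big((j-\tfrac12)/n\big)$. By (4.1) and Kirszbraun's theorem, $\mathfrak C$ and $\mathfrak C^*$ are the maxima over $g$ of Riemann–Stieltjes sums for the two integrals. Both curves have finite length, so these sums converge uniformly in $g$ as $n\to\infty$. $\Box$

## 6. Nonconvex Weight Polygon

For networks without collisions, a part of the reciprocity survives when only the terminals are in convex position. The next result applies, for instance, to Steiner trees spanning the vertices of a convex polygon.

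**Theorem 6.1.** *Let $P$ be strictly convex and numbered counterclockwise. Suppose that a Weber problem with terminals $P$, an arbitrary graph and positive weights attains its minimum $C>0$ at a network with no edge of zero length. Let $u_j$ be the sum, over the edges at $P_j$, of the weight times the unit vector along the edge towards $P_j$. Define the points $A_j$ by $A_{j+1}-A_j=u_j$. Then the reciprocal problem, with terminals $A_j$ and weight polygon $P$, has the minimal cost $C$.*

**Proof.** Give each edge the flow equal to its weight times its unit direction vector. By equilibrium this flow is conserved at the facilities. Hence $\sum u_j=0$, and (3.1) gives $z(\omega)=C$.

The network is a web under tension that balances the forces $u_j$ applied at the vertices of a convex polygon. By Milton's theorem [6] (see also [7, Theorem 1.1 and Section 3.1]), such forces satisfy
$$
\sum_{i=k}^{j}[P_i-P_j,u_i]\ge0\qquad\text{for }k<j<k+n .
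$$
For a cut $A_kP_j$ the left side equals $\operatorname{Im}z(\omega^-)$, so (3.3) holds. As in Theorem 5.1, it holds for the reciprocal problem too.

Theorem 3.1 needs only the convexity of the weight polygon, which is now $P$. It gives a reciprocal network of cost $|z(\omega)|=C$. Inequality (4.2) for the reciprocal problem, with $g$ a suitable rotation, shows that no network is cheaper. $\Box$

Theorem 5.1 itself fails if one of the polygons is allowed to be nonconvex.

**Example 6.1.** Let $P$ be the isosceles trapezoid with $|P_1P_2|=10$, $|P_3P_4|=1$ and $|P_2P_3|=|P_4P_1|=9$. Let $A_1A_2A_3$ be an equilateral triangle with unit side, and let $A_4$ lie inside it, close to $A_2$. Compare $\mathfrak C$ and $\mathfrak C^*$, allowing both diagonals in each problem.

**Solution.** First put $A_4=A_2$. The diagonal $A_2A_4$ gives a cost of at least $|P_2P_3|+|P_4P_1|=18$.

For the diagonal $A_1A_3$ all five weights equal $1$. By Ptolemy's inequality, the cost is at least the distance between the apexes of the equilateral triangles erected outwards on $P_1P_2$ and $P_3P_4$. This distance is $10\sqrt3$. Hence $\mathfrak C\ge30/\sqrt3$.

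In the reciprocal problem, place both facilities at the centre of $A_1A_2A_3$. This gives $\mathfrak C^*\le29/\sqrt3$. Both costs depend continuously on $A_4$, so $\mathfrak C^*<\mathfrak C$ for all $A_4$ close to $A_2$. $\Box$

## 7. Conclusions

For strictly convex polygons of terminals and weights, with the triangulation left free, the two polygons play symmetric roles in the Weber problem. One dissection of their common cyclic word solves both the direct and the reciprocal problem, including all cases of collision. It can be recognized by the polynomial inequalities (3.3) and (3.4), and found in polynomially many rational operations.

We leave two questions open. The first is whether the reciprocity extends to simple nonconvex polygons when all distances are measured along shortest paths inside them. The second is how far the bound $O(n^7)$ can be reduced.

## References

[1] A. Yu. Uteshev, E. A. Semenova, Geometry and analytics of the multifacility Weber problem, arXiv:1912.12973.

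[2] A. Yu. Uteshev, Analytical solution for the generalized Fermat–Torricelli problem, Amer. Math. Monthly 121 (2014) 318–331; arXiv:1208.3324.

[3] O. Bottema, M. S. Klamkin, Joint triangle inequalities, Simon Stevin 48 (1974) 3–8.

[4] A. Yu. Uteshev, E. A. Semenova, Length of a full Steiner tree as a function of terminal coordinates, arXiv:2102.03303.

[5] E. N. Gilbert, H. O. Pollak, Steiner minimal trees, SIAM J. Appl. Math. 16 (1968) 1–29.

[6] G. W. Milton, The set of forces that ideal trusses, or wire webs, under tension can support, Int. J. Solids Struct. 128 (2017); arXiv:1705.00381.

[7] G. Bouchitté, O. Mattei, G. W. Milton, P. Seppecher, On the forces that cable webs under tension can support and how to design cable webs to channel stresses, Proc. R. Soc. A 475 (2019); arXiv:1810.12421.

[8] G. Lawlor, F. Morgan, Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms, Pacific J. Math. 166 (1994) 55–83.

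[9] K. J. Ciosmak, Optimal transport of vector measures, Calc. Var. Partial Differential Equations 60 (2021).

[10] M. Bonafini, É. Oudet, A convex approach to the Gilbert–Steiner problem, arXiv:1810.05417.

[11] J. S. Provan, Convexity and the Steiner tree problem, Networks 18 (1988) 55–72.

[12] J. McCammond, Noncrossing hypertrees, arXiv:1707.06634.

[13] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934) 77–108.

[14] N. Megiddo, Combinatorial optimization with rational objective functions, Math. Oper. Res. 4 (1979) 414–424.
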